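\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\bU}{\bar U}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}

\title{An adaptive-to-model test for partially parametric single-index models with dimension proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The residual marked empirical process ordered by an estimated index has a Gaussian limit when the number $p$ of covariates is fixed. Published extensions of this result stop at about $p=n^{1/3}$. For Gaussian covariates with an unknown and unrestricted covariance matrix, we extend it to the whole range $\lim p/n<1$, without sparsity or sample splitting. There are three results. First, after two explicit corrections, the process has its fixed-dimensional limit whenever $p=o(n)$. When $p/n\to\kappa\in(0,1)$, the fitted index is inconsistent, but the process still has a Gaussian limit, whose covariance we compute. Second, a Monte Carlo procedure attains the nominal level asymptotically, and the test detects the same root-$n$ local alternatives as in fixed dimension. Third, the range cannot be enlarged: if $\liminf p/n\ge1$, there are such alternatives against which no test has nontrivial power uniformly in the covariance matrix.

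\section{Introduction}

Let $Y$ be a response and let $(X,W)\in\mathbb R^{p}\times\mathbb R^{p_2}$ be covariates. The partially parametric single-index model is
\begin{equation}\label{model}
Y=G(\beta^\top X,W,\theta)+\epsilon ,
\end{equation}
with a known link $G$ and unknown parameters $\beta$ and $\theta$. It is intended for data in which $X$ has many components and $W$ has few. Zhu, Guo and Zhu (2015), ZGZ for short, studied how to check it against
\begin{equation}\label{alt}
Y=g(B^\top X,W)+\epsilon ,
\end{equation}
where the function $g$, the $p\times q$ matrix $B$ and the number $q$ are unknown.

Both local smoothing tests (H\"ardle and Mammen, 1993; Zheng, 1996) and global smoothing tests (Bierens, 1990; Stute, 1997) deteriorate as $p$ increases. Stute and Zhu (2002) avoided this by ordering the residuals along the fitted index. Guo, Wang and Zhu (2016) let the data choose the number of indices. ZGZ combined the two ideas in the process
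\[
n^{-1/2}\sum_{i=1}^n\{y_i-G(\hat\beta^\top x_i,w_i,\hat\theta)\}\,I\{(\hat B^\top x_i,w_i)\le z\},
\]
where $\hat B$ has one column under the null hypothesis with probability tending to one. Their main result, Theorem~3.1, is the weak convergence of this process to a Gaussian limit. Their Theorems~3.3 and~4.1 treat root-$n$ local alternatives and Monte Carlo calibration. In all three, $p$ is fixed.

Later work allows $p$ to grow slowly. Tan and Zhu (2019) proved convergence of an adaptive-to-model process for $p=o(n^{1/5})$, and in some cases for $p=o(n^{1/3}/\log n)$. For weighted residual processes, Tan, Guo and Zhu (2022) require $p^3\log^4n=o(n)$, and Hu, Li and Xia (2026) require $p^3\log n=o(n)$. Larger $p$ has been handled through sparsity or rate conditions on a first-step estimate (Jankov\'a et al., 2020; Escanciano, 2026; Tan, Tang and Zhu, 2026). For example, the basic expansion in the last paper assumes $s^2\log^3(p\vee n)=o(n)$, where $s$ is the number of active covariates. For linear null models with normal errors, calibration can exploit the exact law of the residuals (Shah and B\"uhlmann, 2018; Peterlin, 2026). For a nonlinear link, the results just listed rest on a consistent fit of the null model.

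Two effects obstruct further growth. Each observation contributes a fraction of about $p/n$ to its own fitted value. A related effect biases the empirical distribution of residuals once $p^2/n$ is large (Mammen, 1996). In addition, the fitted index contains noise with variance of order $p/n$, which a nonlinear link turns into bias. When $p$ is proportional to $n$, even the direction of the index is out of reach of sliced inverse regression (Lin, Zhao and Liu, 2018).

In this paper we remove both effects for a Gaussian design. We subtract the contribution of each observation from its fitted value, and we smooth the link by the estimated amount of noise in the index. The resulting process has the following properties.
\begin{enumerate}
\item It converges weakly whenever $p/n\to\kappa<1$ (Theorem~\ref{null}). For $\kappa=0$ the limit is that of ZGZ. For $\kappa>0$ the covariance has an explicit extra term of rank at most two.
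\item The class of detectable root-$n$ local alternatives does not depend on $\kappa$ (Theorem~\ref{local}), and the limit can be simulated (Theorem~\ref{mc}).
\item The condition $\kappa<1$ cannot be weakened for any test (Theorem~\ref{lower}).
\end{enumerate}
No condition is placed on the eigenvalues of the covariance matrix, and heteroscedastic or discrete responses are allowed. The price is the Gaussian design, which is more restrictive than the setting of ZGZ, although it is the design used in their simulations.

The two corrections have precedents. Least squares estimates the index of a nonlinear model with Gaussian regressors (Brillinger, 1983), and our adjustment of the fitted values is that of generalised cross-validation (Craven and Wahba, 1979). Bellec (2022) showed that adjusted fitted values behave like the true index plus Gaussian noise of estimable size. Sawaya, Uematsu and Imaizumi (2024) used this to estimate the link. Li and Sur (2025) smoothed a known link by an estimated angle in order to calibrate classifiers. Chen, Liu and Mukherjee (2024) obtained root-$n$ moment estimates in the same regime. A test requires more, namely the joint fluctuations of the index, the noise estimate and the marked process at order $n^{-1/2}$. These fluctuations and the matching impossibility result are our contribution.

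Section~2 introduces the corrected index and an estimate of the structural dimension. Section~3 constructs the test statistic and gives its limits. Section~4 describes the Monte Carlo procedure, Section~5 shows that the range of $p$ is sharp, and Section~6 discusses limitations. Conditions and proofs are in the Appendix.

\section{Index estimation and structural dimension estimation}

\subsection{The setting and a corrected index}

We observe $n$ independent copies $(x_i,w_i,y_i)$ of $(X,W,Y)$, where
\begin{equation}\label{design}
X=\Gamma\psi(W)+Z,\qquad Z\sim N(0,\Sigma)\ \text{ independent of }W .
\end{equation}
Here $\psi$ is a known vector of $k\ge0$ functions, such as $\psi(W)=(1,W^\top)^\top$. The matrices $\Gamma$ and $\Sigma$ are unknown. The numbers $k$, $p_2$ and $q$ are fixed, and $\kappa_n=p/n\to\kappa\in[0,1)$.

Normalise $B$ by $B^\top\Sigma B=I_q$, and write $\bU=B^\top Z=(U,U_\perp^\top)^\top\sim N(0,I_q)$. To cover all hypotheses at once, let
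\[
Y=Y^0+n^{-1/2}\Delta ,
\]
where $(Y^0,\Delta)$ depends on $X$ only through $(\bU,W)$. We rotate $B$ so that $E(\bU Y^0)=(a,0,\dots,0)^\top$, and assume $a>0$. Under the null hypothesis this holds, for instance, when the link is strictly monotone in the index. Let $\nu R$ be the residual from the linear projection of $Y^0$ on $(U,\psi(W))$, with $\nu>0$ and $ER^2=1$. Put
\[
v=a^2+\frac{\kappa\nu^2}{1-\kappa},\qquad t=1-\frac{a^2}{v},\qquad \rho=\sqrt{1-t},\qquad S=\rho U+\sqrt t\,\xi ,
\]
where $\xi$ is standard normal and independent of $(\bU,W,Y^0,\Delta)$.

Let $\mathbf y$, $\mathbf X$ and $\Psi$ have rows $y_i$, $x_i^\top$ and $\psi(w_i)^\top$. Let $P_\psi$ and $H$ be the orthogonal projections onto the column spaces of $\Psi$ and $(I-P_\psi)\mathbf X$. Define
\[
H_c=H-\frac{\kappa_n}{1-\kappa_n}(I-P_\psi-H),\qquad
\hat v=\frac{\|H_c\mathbf y\|^2}{n},\qquad
\hat\nu^2=\frac{\|(I-P_\psi-H)\mathbf y\|^2}{n-p}.
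\]
The corrected index and its estimated noise fraction are
\begin{equation}\label{index}
(\hat S_1,\dots,\hat S_n)^\top=\hat v^{-1/2}H_c\mathbf y,\qquad
\hat t=\frac{\kappa_n\hat\nu^2}{(1-\kappa_n)\hat v}.
\end{equation}
Lemma~\ref{rep} shows that, to first order, the $\hat S_i$ behave like copies of $S$, and that $\hat t\to t$. Thus $\rho$ is the limiting correlation between the fitted and the true index, and $\rho<1$ when $\kappa>0$.

\subsection{Structural dimension estimation}

Let $\Phi(y,w)$ be a vector of a fixed number $J$ of functions. Its first component is $y$. The others are bounded and Lipschitz in $y$, uniformly in $w$; smoothed slice indicators are an example. Let $\boldsymbol\Phi$ have rows $\Phi(y_i,w_i)^\top$, and put
\[
M=E\{\Phi(Y^0,W)\bU^\top\}\,E\{\bU\Phi(Y^0,W)^\top\},\qquad \hat M=n^{-1}\boldsymbol\Phi^\top H_c\boldsymbol\Phi .
\]
The matrix $\hat M$ is a bias-corrected inverse regression matrix in the sense of Li (1991). Order its eigenvalues $\hat\lambda_j$ by decreasing absolute value and set $\hat\lambda_{J+1}=0$. We use the ridge-type ratio of Xia, Xu and Zhu (2015) and ZGZ:
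\[
\hat q=\arg\min_{1\le j\le J}\frac{\hat\lambda_{j+1}^2+n^{-1}\log n}{\hat\lambda_j^2+n^{-1}\log n}.
\]

\begin{theorem}\label{dim}
Under Conditions A1 and A2, $P(\hat q=\operatorname{rank}M)\to1$. The rank is one if $U_\perp$ is independent of $(U,W,Y^0)$.
\end{theorem}

\section{The test statistic and its properties}

\subsection{Test statistic construction}

Under (\ref{design}), a nonzero index $\beta^\top X$ has the form $\varsigma U+\gamma^\top\psi(W)$. Model (\ref{model}) therefore implies $E(Y|X,W)=g_\vartheta(U,W)$, where
\[
g_\vartheta(u,w)=G(\varsigma u+\gamma^\top\psi(w),w,\theta).
\]
The parameter $\vartheta\in\Theta$ collects the non-redundant components of $(\varsigma,\gamma,\theta)$, and its dimension is fixed. For $k=0$ this is model (\ref{model}). For $k>0$ it is that model with $\psi(W)$ allowed to enter the index linearly, and this is the model we test. Primes denote derivatives in $u$, and a dot denotes the gradient in $\vartheta$. We consider three situations.
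\begin{itemize}
\item[$H_{1n}$:] $U_\perp$ is independent of $(U,W,Y^0)$, and $E(Y^0|U,W)=g_0(U,W)$, where $g_0=g_{\vartheta_0}$ for an interior point $\vartheta_0$ of $\Theta$.
\item[$H_0$:] the case $\Delta=0$ of $H_{1n}$.
\item[$H_1$:] $\Delta=0$, and $E(Y|X,W)$ does not belong to the null model.
\end{itemize}
The root-$n$ local alternatives of ZGZ correspond to $\Delta=g(B^\top X,W)$.

For $0\le r<1$ and a standard normal $\zeta$, define
\[
\M_rh(s,w)=E\,h(\sqrt{1-r}\,s+\sqrt r\,\zeta,\,w).
\]
Under $H_0$ we have $E(Y|S,W)=\M_tg_0(S,W)$. This suggests fitting the smoothed link. Let $\hat\vartheta$ minimise $\sum_i\{y_i-\M_{\hat t}\,g_\vartheta(\hat S_i,w_i)\}^2$ over $\Theta$, and let $\hat\varepsilon_i$ be the residuals. For $z\in\mathbb R^{1+p_2}$, put
\begin{equation}\label{stat}
V_n(z)=n^{-1/2}\sum_{i=1}^n\hat\varepsilon_i\,I\{(\hat S_i,w_i)\le z\},\qquad T_n=\int V_n^2\,dF_n ,
\end{equation}
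where $F_n$ is the empirical distribution of the points $\hat z_i=(\hat S_i,w_i)$. We reject if $\hat q\ge2$ or if $T_n$ is large. On the event $\hat t\ge1$, whose probability tends to zero, only $\hat q$ is used.

These statistics depend on $\mathbf X$ only through the column space of $(\Psi,\mathbf X)$. Given the law of $(\bU,W,Y)$, their distribution is therefore free of $\Gamma$, $\Sigma$ and $B$. The conclusions about the test hold uniformly in these matrices.

\subsection{Limiting null distribution}

Let $F$ be the law of $(S,W)$, and write $I_z=I\{(S,W)\le z\}$. Put
\begin{gather*}
\varepsilon=Y^0-\M_tg_0(S,W),\qquad m=\M_t\dot g_0(S,W),\\
b_z=\{E(mm^\top)\}^{-1}E(mI_z),\qquad \phi_z=I_z-b_z^\top m .
\end{gather*}
The effect of the dimension is described by three functions:
\[
A_1(z)=\frac{E\{\phi_z\M_tg_0''(S,W)\}}{2\rho^2},\qquad
A_2(z)=E(\varepsilon\phi_z\xi R),\qquad
A_3=\nu\sqrt{t/v}\,A_1+A_2 .
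\]

\begin{theorem}\label{null}
Assume Conditions A1--A3 and $H_0$. Then $V_n$ converges in distribution in $\ell^\infty(\mathbb R^{1+p_2})$ to a centred Gaussian process $V_\kappa$ with covariance
\begin{equation}\label{K}
\begin{split}
K(z_1,z_2)={}&E(\varepsilon^2\phi_{z_1}\phi_{z_2})-2t^2(1-t^2)A_1(z_1)A_1(z_2)\\
&-A_2(z_1)A_2(z_2)+2A_3(z_1)A_3(z_2).
\end{split}
\end{equation}
Moreover, $T_n\to\int V_\kappa^2\,dF$ in distribution.
\end{theorem}

\begin{remark}
If $\kappa=0$, then $t=0$, $S=U$ and $A_2=A_3=0$, so only the first term of (\ref{K}) remains. For $k=0$ this is the limit in Theorem~3.1 of ZGZ, up to the scaling of the index. In their limit, $I_z$ is projected on the full gradient of $G(\beta^\top X,W,\theta)$. The components of that gradient which involve the part of $X$ independent of $(U,W)$ are orthogonal to all functions of $(U,W)$, so the two projections agree. Thus the fixed-dimensional limit holds for every $p=o(n)$.
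\end{remark}

\begin{remark}
For $\kappa>0$, the first term of (\ref{K}) is what one would obtain from independent copies of $(S,W,Y)$ with $t$ known. The remaining terms account for estimating $t$ and for the dependence among the $\hat S_i$.
\end{remark}

\subsection{Power study}

We begin with fixed alternatives.

\begin{theorem}\label{global}
Assume Conditions A1--A4 and $H_1$. Suppose that $E(Y|U,W)$ differs from $g_\vartheta(U,W)$ with positive probability for every $\vartheta\in\Theta$. Then $P(T_n>cn)\to1$ for some $c>0$.
\end{theorem}

Under local alternatives the limit is shifted by $\mu(z)=E(\Delta\phi_z)$.

\begin{theorem}\label{local}
Assume Conditions A1--A3 and $H_{1n}$. Then, in distribution,
\[
V_n\to V_\kappa+\mu,\qquad T_n\to\int(V_\kappa+\mu)^2dF .
\]
If A4 also holds, then $\int\mu^2dF=0$ if and only if $E(\Delta|U,W)$ is a linear combination of the components of $\dot g_0(U,W)$.
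\end{theorem}

\begin{remark}
The last criterion does not involve $\kappa$. The dimension changes the value of the local power, but no direction that is detected for fixed $p$ is lost.
\end{remark}

\section{A Monte Carlo test procedure}

Multipliers attached to the residuals reproduce only the first term of (\ref{K}), so we estimate the whole covariance. Write $\hat m(s,w)=\M_{\hat t}\,\dot g_{\hat\vartheta}(s,w)$. Let $\hat b_z$ be the least squares coefficient in the regression of $I(\hat z_i\le z)$ on $\hat m(\hat z_i)$, and put
\[
\hat\phi_z(s,w)=I\{(s,w)\le z\}-\hat b_z^\top\hat m(s,w),\qquad
\hat f_{z,i}(s)=\{y_i-\M_{\hat t}\,g_{\hat\vartheta}(s,w_i)\}\hat\phi_z(s,w_i).
\]
The function $A_2$ involves unobserved variables, but a difference quotient recovers it.

\begin{itemize}
\item[{\it Step} 1.] Compute
\begin{align*}
\hat A_1(z)&=\frac{1}{2n(1-\hat t)}\sum_{i=1}^n\hat\phi_z(\hat z_i)\,\M_{\hat t}\,g''_{\hat\vartheta}(\hat z_i),\\
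\hat A_2(z)&=n^{-3/4}\sum_{i=1}^n\Big\{\hat f_{z,i}\Big(\hat S_i+\frac{\hat t^{1/2}y_i}{n^{1/4}\hat\nu}\Big)-\hat f_{z,i}(\hat S_i)\Big\}
+\frac{2\hat t^{5/2}(1-\hat t)\hat v^{1/2}}{\hat\nu}\hat A_1(z).
\end{align*}
Obtain $\hat K$ from (\ref{K}) by inserting $\hat A_1,\hat A_2,\hat t,\hat v,\hat\nu$ and replacing the first term by $n^{-1}\sum_i\hat f_{z_1,i}(\hat S_i)\hat f_{z_2,i}(\hat S_i)$.
\item[{\it Step} 2.] With independent standard normal variables $Z_1^*,\dots,Z_n^*$, simulate
\[
\tilde T_n=n^{-1}\sum_{i,j=1}^n\hat K(\hat z_i,\hat z_j)Z_i^*Z_j^* .
\]
\item[{\it Step} 3.] Reject $H_0$ if $\hat q\ge2$, or if $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $\tilde T_n$ given the data.
\end{itemize}
The matrix in Step~2 need not be positive semidefinite, and no adjustment for this is required.

\begin{theorem}\label{mc}
Assume Conditions A1--A4, and let $0<\alpha<1$.
\begin{itemize}
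\item[(i)] Under $H_0$ or $H_{1n}$, the conditional law of $\tilde T_n$ converges weakly, in probability, to the law of $\int V_\kappa^2dF$.
\item[(ii)] Under $H_{1n}$, the rejection probability tends to $\alpha$ if $\int\mu^2dF=0$, in particular under $H_0$. Otherwise it tends to a limit greater than $\alpha$.
\item[(iii)] Under $H_1$, the rejection probability tends to one if $\operatorname{rank}M\ge2$ or if the hypothesis of Theorem~\ref{global} holds. In particular it does so under the coverage condition $\operatorname{rank}M=q$.
\end{itemize}
\end{theorem}

\section{Sharpness of the range of the dimension}

The restriction $\kappa<1$ is already necessary for the linear model. Let $W$ be absent, $X\sim N(0,\Sigma)$ and $U=\beta^\top X$, with $\Sigma$ nonsingular and $\beta^\top\Sigma\beta=1$. Let $\epsilon$ be standard normal and independent of $X$. Take a bounded function $h\not\equiv0$ with two bounded continuous derivatives and $Eh(\epsilon)=0$. Consider
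\[
P_0:\ Y=U+\epsilon+n^{-1/2}h(\epsilon),\qquad\qquad P_1:\ Y=U+n^{-1/2}h(U)+\epsilon .
\]
Under $P_0$ the linear model is correct, with centred errors independent of $X$. Under $P_1$ it is not. If $p\ge2$ and $p/n\to\kappa<1$, Theorem~\ref{mc} shows that our test has limiting size $\alpha$ under $P_0$ and limiting power above $\alpha$ under $P_1$, uniformly in $(\Sigma,\beta)$.

\begin{theorem}\label{lower}
If $\liminf p/n\ge1$, then for every such $h$ and every sequence of tests,
\[
\inf_{\Sigma,\beta}P_1(\mathrm{reject})\le\sup_{\Sigma,\beta}P_0(\mathrm{reject})+o(1).
\]
\end{theorem}

\section{Discussion}

For a Gaussian design, a root-$n$ check of a single-index model does not need a consistent index. It needs an index with positive correlation, together with a root-$n$ estimate of that correlation. With an unrestricted covariance matrix, the boundary for such a check is $p/n=1$.

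Several questions remain open. Our proof uses rotation invariance and does not cover elliptical designs or designs with non-Gaussian independent components. The condition $a>0$ excludes even links. As in Remark~3.2 of ZGZ, root-$n$ alternatives with $E(\Delta|U,W)=0$ are not detected. The proof of Theorem~\ref{lower} uses ill-conditioned covariance matrices, so it does not address problems in which $\Sigma$ is known or restricted. Finally, all results are asymptotic, and we report no numerical study.

\appendix
\section{Appendix: conditions and proofs}

\subsection{Conditions and notation}

\begin{itemize}
\item[A1.] Model (\ref{design}) holds, $\Sigma$ and $E\{\psi(W)\psi(W)^\top\}$ are nonsingular, $p>q$, and $p/n\to\kappa\in[0,1)$.
\item[A2.] $(Y^0,\Delta)$ is independent of $X$ given $(\bU,W)$, and the law of $(\bU,W,Y^0,\Delta)$ does not depend on $n$. The variables $Y^0$, $\Delta$ and $\|\psi(W)\|$ have finite eighth moments. Also $\operatorname{Var}(Y^0|\bU,W)>0$ almost surely, and $E(\bU Y^0)=a\eta_0$ with $a>0$ and $\eta_0=(1,0,\dots,0)^\top$.
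\item[A3.] $\Theta$ is compact and convex. The function $g_\vartheta(u,w)$ is three times continuously differentiable in $(u,\vartheta)$. It and these derivatives are bounded by $L(w)e^{C|u|}$, where $EL(W)^8<\infty$. Distinct values of $\vartheta$ give distinct elements $g_\vartheta(U,W)$ of $L^2$, and $E(\dot g_\vartheta\dot g_\vartheta^\top)$ is nonsingular for each $\vartheta$. The functions $ug_\vartheta'$ and $\psi_jg_\vartheta'$, $j\le k$, are linear combinations of the components of $\dot g_\vartheta$.
\item[A4.] The product of the marginal laws of $W$ is absolutely continuous with respect to the law of $W$.
\end{itemize}
The last part of A3 expresses that $\varsigma\ne0$ and $\gamma$ are free parameters. Condition A4 is automatic when $p_2\le1$.

We write $\Pn$ and $\Gn=\sqrt n(\Pn-P)$ for the empirical measure and process of $O_i=(\bU_i,w_i,y_i^0,\Delta_i,\xi_i)$, where the $\xi_i$ are supplied by Lemma~\ref{rep}.

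The operator $\M_t$ multiplies the $j$th Hermite coefficient in $u$ by $\rho^j$. Since $\rho>0$, it is injective on the square-integrable functions of $(U,W)$. Hence the identifiability and nonsingularity in A3 carry over to the family $\M_tg_\vartheta$. Gaussian integration by parts gives, for $0\le t<1$ and $g=g_\vartheta$,
\begin{equation}\label{mehler}
\begin{gathered}
\partial_s\M_tg=\rho\M_tg',\qquad
\partial_t\M_tg=\frac12\M_tg''-\frac{s}{2\rho}\M_tg',\\
\M_t(ug')=\rho s\M_tg'+t\M_tg'' .
\end{gathered}
\end{equation}

\subsection{Two lemmas}

The first lemma replaces the $p$-dimensional fit by a fixed number of random coefficients.

\begin{lemma}\label{rep}
Assume A1 and A2. On a suitable probability space there are independent standard normal variables $\xi_1,\dots,\xi_n$, independent of $(\bU_i,w_i,y_i^0,\Delta_i)_{i\le n}$, such that with probability tending to one, for all $i$,
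\begin{equation}\label{repr}
\hat S_i=c_n\big\{\sqrt{1-t_n}\,\eta_n^\top\bU_i+\sqrt{t_n}\,(\xi_i+\tau_ny_i)\big\}+\gamma_n^\top\psi(w_i).
\end{equation}
Here $\|\eta_n\|=1$, and $(t_n,\hat v,\hat\nu)\to(t,v,\nu)$ in probability. The quantities $c_n-1$, $\eta_n-\eta_0$, $\tau_n$, $\gamma_n$ and $\hat t-t_n$ are $O_p(n^{-1/2})$. Moreover,
\begin{align}
\sqrt n(c_n^2-1)&=-\Gn(S^2)-2a\rho\sqrt t\,\sqrt n\tau_n+o_p(1),\label{c}\\
\sqrt n(\hat t-t_n)&=t\sqrt n(c_n^2-1)+t\,\Gn(\xi^2)-\nu\sqrt{2t/v}\,N_n+o_p(1),\label{t}\\
\nu\sqrt n\tau_n&=\sqrt2N_n-\Gn(\xi R)+o_p(1)\qquad\text{if }\kappa>0.\label{tau}
\end{align}
If $\kappa>0$, then $N_n$ is independent of $(O_i)_{i\le n}$ and asymptotically standard normal. If $\kappa=0$, we set $N_n=0$. Finally, $\hat t/(c_n^2t_n)$ is $O_p(1)$, and it tends to one in probability if $\kappa>0$.
\end{lemma}

\begin{proof}
Complete $B$ to a square matrix $(B,B_\perp)$ with $\Sigma$-orthonormal columns. Let $\bar{\mathbf U}$ and $\mathbf Z$ be the sample matrices of $\bU$ and $Z$. The matrices $(\Psi,\mathbf X)$ and $(\Psi,\bar{\mathbf U},\mathbf ZB_\perp)$ have the same column space. By A1 and A2, the entries of $\mathbf ZB_\perp$ are independent standard normal variables, independent of $\mathcal D=(\bU_i,w_i,y_i^0,\Delta_i)_{i\le n}$.

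We work on the event that $(\Psi,\bar{\mathbf U},\mathbf y)$ has full column rank, whose probability tends to one. Let $\Pi$ project onto the column space of $(\Psi,\bar{\mathbf U})$, and put $\mathbf r=(I-\Pi)\mathbf y$. Then $P_\psi+H=\Pi+H_1$. Given $\mathcal D$, the matrix $H_1$ projects onto a uniformly distributed $(p-q)$-dimensional subspace of the range of $I-\Pi$. Consequently
\begin{equation}\label{Hc}
H_c=\Pi-P_\psi+\frac{H_1-\kappa_n(I-\Pi)}{1-\kappa_n}.
\end{equation}
Put $\lambda=\|H_1\mathbf r\|^2/\|\mathbf r\|^2$. Since $\mathbf r^\top H_1\mathbf r=\|H_1\mathbf r\|^2$, we can write
\[
H_1\mathbf r=\lambda\mathbf r+\sqrt{\lambda(1-\lambda)}\,\|\mathbf r\|\,\boldsymbol\omega ,
\]
where $\boldsymbol\omega$ is a unit vector orthogonal to the columns of $(\Psi,\bar{\mathbf U},\mathbf y)$. By rotation invariance, $\lambda$ is independent of $\mathcal D$ and has the $\mathrm{Beta}\{(p-q)/2,(n-k-p)/2\}$ law. Given $(\mathcal D,\lambda)$, the vector $\boldsymbol\omega$ is uniform among such unit vectors. We may therefore take $\boldsymbol\omega=\bxi_\perp/\|\bxi_\perp\|$, where
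\[
\bxi_\perp=(I-\Pi)\bxi-\mathbf r\,\mathbf r^\top\bxi/\|\mathbf r\|^2
\]
and $\bxi\sim N(0,I_n)$ is independent of $(\mathcal D,\lambda)$. Define
\[
s_n=\frac{\sqrt{\lambda(1-\lambda)}\,\|\mathbf r\|}{(1-\kappa_n)\|\bxi_\perp\|},\qquad
\tau_n=\frac{(\lambda-\kappa_n)\|\bxi_\perp\|}{\sqrt{\lambda(1-\lambda)}\,\|\mathbf r\|}-\frac{\mathbf r^\top\bxi}{\|\mathbf r\|^2}.
\]
Then (\ref{Hc}) gives the exact identity
\begin{equation}\label{exact}
H_c\mathbf y=(1-s_n\tau_n)\Pi\mathbf y-P_\psi\mathbf y-s_n\Pi\bxi+s_n(\bxi+\tau_n\mathbf y).
\end{equation}

Represent $\lambda$ as $\chi^2_{p-q}/(\chi^2_{p-q}+\chi^2_{n-k-p})$ with independent chi-squared variables. This shows that both $\lambda/\kappa_n$ and $\kappa_n/\lambda$ are $1+O_p(p^{-1/2})$, also when $p$ is bounded. If $\kappa>0$, it shows that
\[
N_n=\sqrt n(\lambda-\kappa_n)/\sqrt{2\kappa(1-\kappa)}
\]
is asymptotically standard normal.

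The regression on $(\Psi,\bar{\mathbf U})$ has fixed dimension. Hence $\|\mathbf r-\nu(R_1,\dots,R_n)^\top\|=O_p(1)$, and the coefficient of $\bar{\mathbf U}$ in $\Pi\mathbf y$ is $a\eta_0+O_p(n^{-1/2})$. It follows that
\[
\|\mathbf r\|^2/n=\nu^2+o_p(1),\qquad n^{-1/2}\mathbf r^\top\bxi=\nu\Gn(\xi R)+o_p(1).
\]
Also $\|\bxi_\perp\|^2=\|\bxi\|^2+O_p(1)$. These facts give $\tau_n=O_p(n^{-1/2})$ and (\ref{tau}). They also give $s_n^2=O_p(\kappa_n)$, $s_n^2\to\kappa\nu^2/(1-\kappa)$ and $\hat\nu^2=(1-\lambda)\|\mathbf r\|^2/(n-p)\to\nu^2$ in probability.

Let $\alpha_n$ be the coefficient of $\bar{\mathbf U}$ in the first three terms of (\ref{exact}). Then $\alpha_n=a\eta_0+O_p(n^{-1/2})$. Set
\[
\eta_n=\frac{\alpha_n}{\|\alpha_n\|},\qquad t_n=\frac{s_n^2}{\|\alpha_n\|^2+s_n^2},\qquad c_n^2=\frac{\|\alpha_n\|^2+s_n^2}{\hat v},
\]
and $\mathbf s^\circ=\sqrt{1-t_n}\,\bar{\mathbf U}\eta_n+\sqrt{t_n}\,\bxi$. Because $H_c\mathbf y$ is orthogonal to $\Psi$,
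\[
(\hat S_1,\dots,\hat S_n)^\top=c_n(I-P_\psi)(\mathbf s^\circ+\sqrt{t_n}\,\tau_n\mathbf y).
\]
This is (\ref{repr}). The left side has squared norm $n$, and $\|P_\psi(\mathbf s^\circ+\sqrt{t_n}\tau_n\mathbf y)\|=O_p(1)$. Therefore
\[
c_n^{-2}=n^{-1}\|\mathbf s^\circ\|^2+2\sqrt{t_n}\,\tau_n\,n^{-1}\mathbf y^\top\mathbf s^\circ+O_p(n^{-1}).
\]
The first term is the quadratic form of the sample second moment matrix of $(\bU,\xi)$ at a convergent unit vector. It equals $1+n^{-1/2}\Gn(S^2)+o_p(n^{-1/2})$. Also $n^{-1}\mathbf y^\top\mathbf s^\circ\to a\rho$. This proves (\ref{c}), and it follows that $\hat v\to v$ and $\gamma_n=O_p(n^{-1/2})$.

Finally, the definitions give
\[
\frac{\hat t}{c_n^2t_n}=\frac{\kappa_n}{\lambda}\cdot\frac{\|\bxi_\perp\|^2}{n},
\]
which proves the last assertion. If $\kappa>0$, expand this identity and use $t(1-\kappa)/\kappa=\nu^2/v$ to obtain (\ref{t}). If $\kappa=0$, it gives $\hat t-t_n=O_p(\kappa_np^{-1/2})=o_p(n^{-1/2})$, which is again (\ref{t}).
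\end{proof}

We next embed (\ref{repr}) in a deterministic family. Let $\langle x\rangle=\max\{-1,\min(x,1)\}$. For $\pi=(c,\eta,t_1,\tau,\gamma,\delta,t_2,\vartheta)$, put $Y_\pi=Y^0+\delta\Delta$ and
\begin{gather*}
S_\pi=c\big\{\sqrt{1-t_1}\,\eta^\top\bU+\sqrt{t_1}\,(\xi+\langle\tau Y_\pi\rangle)\big\}+\langle\gamma^\top\psi(W)\rangle,\\
\varepsilon_\pi=Y_\pi-\M_{t_2}g_\vartheta(S_\pi,W),\quad
m_\pi=\M_{t_2}\dot g_\vartheta(S_\pi,W),\quad
I_{\pi,z}=I\{(S_\pi,W)\le z\}.
\end{gather*}
Write $\pi(\vartheta)=(1,\eta_0,t,0,0,0,t,\vartheta)$. We let $\pi$ range over a small neighbourhood of $\{\pi(\vartheta):\vartheta\in\Theta\}$, subject to $\vartheta\in\Theta$, $\|\eta\|=1$ and $t_1,t_2\ge0$.

By A2, $\max_i\{|y_i|+\|\psi(w_i)\|\}=o_p(n^{1/8})$. Hence, with probability tending to one, the truncations are inactive on the sample at
\[
\hat\pi=(c_n,\eta_n,t_n,\tau_n,\gamma_n,n^{-1/2},\hat t,\hat\vartheta).
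\]
On this event, $S_{\hat\pi}$ and $\varepsilon_{\hat\pi}$ take the values $\hat S_i$ and $\hat\varepsilon_i$ at $O_i$.

\begin{lemma}\label{exp}
Assume A1--A3.
\begin{itemize}
\item[(i)] The classes $\{\varepsilon_\pi I_{\pi,z}\}$ and $\{\varepsilon_\pi m_\pi\}$ are Donsker. Products of at most two indicators $I_{\pi,z}$ and at most four factors taken from $\varepsilon_\pi$, the components of $m_\pi$, and $\M_{t_2}g''_\vartheta(S_\pi,W)$ form Glivenko--Cantelli classes. At the points $\pi(\vartheta)$, the former classes are continuous in $\pi$ in $L^2$ and the latter in $L^1$, uniformly in the thresholds $z$.
\item[(ii)] Under $H_{1n}$, let $\pi\to\pi(\vartheta_0)$ and put
\[
D=|c-1|+\|\eta-\eta_0\|+|\tau|+\|\gamma\|+|\delta|+|t_2-t_1|+\|\vartheta-\vartheta_0\|.
\]
Then $E(\varepsilon_\pi m_\pi)=\mathcal L_\pi(m)+o(D)$, and $E(\varepsilon_\pi I_{\pi,z})=\mathcal L_\pi(I_z)+o(D)$ uniformly in $z$, where
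\begin{align*}
\mathcal L_\pi(\phi)={}&\delta E(\Delta\phi)+\tau E(\varepsilon\xi Y^0\phi)-E(\phi m^\top)(\vartheta-\vartheta_0)\\
&-E\big[\phi\{(c-1)S+\gamma^\top\psi(W)\}\,\partial_s\M_tg_0\big]-(t_2-t_1)E(\phi\,\partial_t\M_tg_0),
\end{align*}
with the derivatives evaluated at $(S,W)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a large constant $C$, let
\[
\Lambda=C\{1+|Y^0|+|\Delta|+\|\psi(W)\|+L(W)\}\,e^{C(\|\bU\|+|\xi|)}.
\]
By H\"older's inequality, $E\Lambda^r<\infty$ for $r<8$. Use $\sqrt{t_1}$ and $\sqrt{t_2}$ as coordinates in place of $t_1$ and $t_2$. A product of $j$ of the non-indicator factors is then bounded by $\Lambda^j$, and it is Lipschitz in $\pi$ with constant $j\Lambda^{j+1}$. This constant has a moment of order greater than two for $j\le2$, and it is integrable for $j\le4$.

Each set $\{(S_\pi,W)\le z\}$ is a Boolean combination of a bounded number of half-spaces in $(\bU,\xi,Y^0,\Delta,\psi(W),W)$. These sets therefore form a VC class. Finite-dimensional Lipschitz classes, VC classes and their products have polynomial uniform covering numbers (Andrews, 1994). The Donsker and Glivenko--Cantelli properties follow from Theorems~2.5.2 and~2.4.3 of van der Vaart and Wellner (1996).

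As $\pi\to\pi(\vartheta)$, we have $S_\pi\to S$ pointwise. Since $S$ has a bounded density, $\sup_zE|I_{\pi,z}-I_z|\to0$. Continuity now follows by domination.

(ii) Let $\phi_\pi$ be $I_{\pi,z}$ or a component of $m_\pi$, and let $\phi$ be its value at $\pi(\vartheta_0)$. Let $\pi^\circ$ be $\pi$ with $\tau$ replaced by zero. Given $(\bU,W,Y^0,\Delta)$, the only effect of $\tau$ is to shift $\xi$ by $x=\langle\tau Y_\pi\rangle$. The density ratio of this shift is
\[
e^{x\xi-x^2/2}=1+x\xi+O(x^2e^{2|\xi|}),
\]
and $|x-\tau Y_\pi|\le\tau^2Y_\pi^2$. Thus, using (i),
\begin{align*}
E(\varepsilon_\pi\phi_\pi)&=E(\varepsilon_{\pi^\circ}\phi_{\pi^\circ})+\tau E(\varepsilon_{\pi^\circ}\phi_{\pi^\circ}\xi Y_\pi)+O(\tau^2)\\
&=E(\varepsilon_{\pi^\circ}\phi_{\pi^\circ})+\tau E(\varepsilon\xi Y^0\phi)+o(D).
\end{align*}

Put $S^\circ=\sqrt{1-t_1}\,\eta^\top\bU+\sqrt{t_1}\,\xi$. The pair $(U,S^\circ)$ is bivariate normal with standard margins, and it is independent of $W$. Its correlation is $\sqrt{1-t_3}$, where $1-t_3=(1-t_1)(\eta^\top\eta_0)^2$. In particular $t_3-t_1=O(D^2)$. Under $H_{1n}$ we have $E(Y^0|S^\circ,W)=\M_{t_3}g_0(S^\circ,W)$. Since $\phi_{\pi^\circ}$ is a function of $(S^\circ,W)$,
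\[
E(\varepsilon_{\pi^\circ}\phi_{\pi^\circ})=\delta E(\Delta\phi_{\pi^\circ})
+E\big[\phi_{\pi^\circ}\{\M_{t_3}g_0(S^\circ,W)-\M_{t_2}g_\vartheta(cS^\circ+\langle\gamma^\top\psi\rangle,W)\}\big].
\]
By (\ref{mehler}) and A3, $\M_rg_\vartheta(s,w)$ is continuously differentiable in $(s,r,\vartheta)$, including at $r=0$. Apply the mean value theorem to the difference in braces, and use $|\langle\gamma^\top\psi\rangle-\gamma^\top\psi|\le(\gamma^\top\psi)^2$. Dominated convergence and the $L^2$ convergence of $\phi_{\pi^\circ}$ to $\phi$, which is uniform in $z$, give the remaining terms of $\mathcal L_\pi(\phi)$ with error $o(D)$.
\end{proof}

We record two consequences for integrals. Let $F_j$ be the marginal distribution functions of $F$, and put
\[
\varrho(z_1,z_2)=\sum_j|F_j(z_1^{(j)})-F_j(z_2^{(j)})| .
\]
Then $E|I_{z_1}-I_{z_2}|\le\varrho(z_1,z_2)$. Hence $b_z$, $A_1$, $A_2$, $\mu$ and $K$ are bounded and uniformly $\varrho$-continuous.

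{\it Fact 1.} If random functions $h_n$ are uniformly bounded in probability and asymptotically $\varrho$-equicontinuous, then $\int h_n\,d(F_n-F)\to0$ in probability. The same holds for multiple integrals. Indeed, $\sup_z|F_n(z)-F(z)|\to0$ by Lemma~\ref{exp}(i), so the masses of all products of intervals converge. The space can be partitioned into finitely many such sets of arbitrarily small $\varrho$-diameter.

{\it Fact 2.} Under A4, if $h\in L^2(F)$ and $E(hI_z)=0$ for $F$-almost every $z$, then $h=0$ almost surely. Indeed, suppose that all $F_j(z^{(j)})$ are positive. Every $\varrho$-ball around $z$ then has positive mass under the product of the margins. By A4 and the independence of $S$ and $W$, it has positive $F$-mass. Continuity gives $E(hI_z)=0$ at $z$. At all other points $I_z=0$ almost surely. So $E(hI_z)$ vanishes everywhere.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{dim}]
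For a fixed vector $x$, identity (\ref{Hc}) gives
\[
x^\top\hat Mx=n^{-1}\|(\Pi-P_\psi)\boldsymbol\Phi x\|^2+\frac{\lambda_x-\kappa_n}{1-\kappa_n}\,n^{-1}\|(I-\Pi)\boldsymbol\Phi x\|^2,
\]
where $\lambda_x$ has the same beta law as $\lambda$. The second term is $O_p(n^{-1/2})$. The first is $x^\top Mx+O_p(n^{-1/2})$, by the central limit theorem, the identity $E\{\bU\psi(W)^\top\}=0$ and the Lipschitz property of $\Phi$. By polarisation, $\hat M=M+O_p(n^{-1/2})$.

The rank $r$ of $M$ is positive because $a>0$. For $j>r$ we have $\hat\lambda_j^2=O_p(n^{-1})$. The $j$th ratio therefore tends to a positive constant for $j<r$, to zero for $j=r$, and to one for $j>r$. This proves the first claim. If $U_\perp$ is independent of $(U,W,Y^0)$, then $E\{\Phi(Y^0,W)U_\perp^\top\}=0$, so $r=1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{null} and~\ref{local}]
It suffices to work under $H_{1n}$. Write $f_z=\varepsilon\phi_z$.

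{\it Step 1: linearisation.} By Lemmas~\ref{rep} and~\ref{exp}(i), the least squares criterion divided by $n$ converges uniformly to
\[
E\varepsilon^2+E\{\M_t(g_\vartheta-g_0)(S,W)\}^2 .
\]
This has the unique minimiser $\vartheta_0$, so $\hat\vartheta\to\vartheta_0$ in probability. For $\phi=I_z$ or $\phi=m$, asymptotic equicontinuity and Lemma~\ref{exp}(ii) give
\begin{equation}\label{lin}
\sqrt n\,\Pn(\varepsilon_{\hat\pi}\phi_{\hat\pi})=\Gn(\varepsilon\phi)+\sqrt n\,\mathcal L_{\hat\pi}(\phi)+o_p(1+\sqrt n\|\hat\vartheta-\vartheta_0\|),
\end{equation}
uniformly in $z$. For $\phi=m$ the left side vanishes, with probability tending to one, by the normal equations. Also $\mathcal L_{\hat\pi}(m)=-E(mm^\top)(\hat\vartheta-\vartheta_0)+O_p(n^{-1/2})$. Hence $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$. Subtracting $b_z^\top$ times (\ref{lin}) for $m$ from (\ref{lin}) for $I_z$, we obtain
\begin{equation}\label{lin2}
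V_n(z)=\Gn f_z+\sqrt n\,\mathcal L_{\hat\pi}(\phi_z)+o_p(1).
\end{equation}

{\it Step 2: Gaussian identities.} The weight $\phi_z$ is orthogonal to $m$. By A3 it is thus orthogonal to $\M_t(ug_0')$ and to $\psi\M_tg_0'$. With (\ref{mehler}) this gives
\begin{equation}\label{orth}
\begin{gathered}
E(\phi_z\psi\,\partial_s\M_tg_0)=0,\qquad
E(\phi_zS\,\partial_s\M_tg_0)=-2t\rho^2A_1,\\
E(\phi_z\,\partial_t\M_tg_0)=A_1 .
\end{gathered}
\end{equation}
Put $\zeta=\sqrt t\,U-\rho\xi$. It is standard normal and independent of $(S,W)$, and
\[
U=\rho S+\sqrt t\,\zeta,\qquad \xi=\sqrt t\,S-\rho\zeta .
\]
Given $(S,W)$, the variables $\varepsilon$, $\varepsilon\zeta$ and $\varepsilon\zeta^2$ have means $0$, $\sqrt t\M_tg_0'$ and $t\M_tg_0''$. Therefore
\[
E(f_z\zeta\psi)=0,\qquad E(f_zS\zeta)=-2\rho t^{3/2}A_1,\qquad E(f_z\zeta^2)=2t\rho^2A_1 .
\]
Substituting the expressions for $U$ and $\xi$ yields
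\begin{equation}\label{ids}
E(f_z\xi\psi)=0,\quad E(f_z\xi U)=-2\rho t^{5/2}A_1,\quad E(f_z\xi^2)=2t(1-t^2)A_1 .
\end{equation}
Since $\nu R$ is $Y^0-aU$ minus a linear function of $\psi(W)$,
\begin{equation}\label{A2}
\nu A_2=E(f_z\xi Y^0)+2a\rho t^{5/2}A_1 .
\end{equation}

{\it Step 3: the limit.} By (\ref{orth}),
\[
\sqrt n\,\mathcal L_{\hat\pi}(\phi_z)=\mu+\sqrt n\tau_nE(f_z\xi Y^0)+A_1\sqrt n\{t\rho^2(c_n^2-1)-(\hat t-t_n)\}+o_p(1).
\]
Insert (\ref{t}), then (\ref{c}), and use (\ref{A2}). The right side becomes
\[
\mu+\nu\sqrt n\tau_nA_2+A_1\{t^2\Gn(S^2)-t\,\Gn(\xi^2)+\nu\sqrt{2t/v}\,N_n\}+o_p(1).
\]
Put $\tilde f_z=f_z+t^2A_1(z)(S^2-1)$. If $\kappa>0$, use (\ref{tau}). If $\kappa=0$, use $A_2=0$. In both cases (\ref{lin2}) gives, uniformly in $z$,
\begin{equation}\label{final}
V_n=\Gn\{\tilde f_z-tA_1(\xi^2-1)-A_2\xi R\}+\sqrt2A_3N_n+\mu+o_p(1).
\end{equation}
The functions in braces form a Donsker class, and $N_n$ is independent of $\Gn$. Hence $V_n-\mu$ converges to a centred Gaussian process with uniformly $\varrho$-continuous paths.

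It remains to identify the covariance. The variables $\xi^2-1$ and $\xi R$ are orthogonal, with variances $2$ and $1$. Further,
\[
E\{(S^2-1)(\xi^2-1)\}=2t,\qquad E\{(S^2-1)\xi R\}=2\rho\sqrt t\,E(UR)=0 .
\]
With (\ref{ids}) this gives $E\{\tilde f_z(\xi^2-1)\}=2tA_1$ and $E(\tilde f_z\xi R)=A_2$. So the braces in (\ref{final}) contain $\tilde f_z$ minus its projection on these two variables. As $E(f_z|S,W)=0$, we also have
\[
E(\tilde f_{z_1}\tilde f_{z_2})=E(f_{z_1}f_{z_2})+2t^4A_1(z_1)A_1(z_2).
\]
Subtract the covariance $2t^2A_1(z_1)A_1(z_2)+A_2(z_1)A_2(z_2)$ of the projection, and add $2A_3(z_1)A_3(z_2)$. The result is (\ref{K}). Fact~1 and the continuous mapping theorem give the limit of $T_n$.

{\it Step 4: the shift.} Let $\bar\Delta(U,W)=E(\Delta|U,W)$. Then $E(\Delta|S,W)=\M_t\bar\Delta$. Thus $\mu(z)=E(hI_z)$, where $h$ is the residual from projecting $\M_t\bar\Delta$ on $m$. By Fact~2, $\int\mu^2dF=0$ if and only if $\M_t\bar\Delta$ lies in the span of $\M_t\dot g_0$. The injectivity of $\M_t$ completes the proof.
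\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
Let $\bar g(U,W)=E(Y|U,W)$ and $Q_\vartheta(z)=E\{I_z\M_t(\bar g-g_\vartheta)(S,W)\}$. Lemmas~\ref{rep} and~\ref{exp}(i) do not use the null model. They give $\sup_z|n^{-1/2}V_n(z)-Q_{\hat\vartheta}(z)|\to0$ in probability. By Fact~1,
\[
T_n/n=\int Q_{\hat\vartheta}^2\,dF+o_p(1).
\]
The map $\vartheta\mapsto\int Q_\vartheta^2dF$ is continuous. It is positive by Fact~2 and the injectivity of $\M_t$. Its minimum over the compact set $\Theta$ is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mc}]
(i) By Lemma~\ref{exp}(i), $\hat b_z$, $\hat A_1$ and the first term of $\hat K$ are uniformly consistent. The shifted index in $\hat A_2$ is (\ref{repr}) with $\tau_n$ increased by
\[
n^{-1/4}\hat\nu^{-1}\{\hat t/(c_n^2t_n)\}^{1/2}=O_p(n^{-1/4}).
\]
The truncation remains inactive with probability tending to one. Apply Lemma~\ref{exp} at both parameter values. The empirical process terms are $O_p(n^{-1/2})$, and the remainders are $o_p(n^{-1/4})$. So the difference quotient in $\hat A_2$ equals
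\[
\hat\nu^{-1}\{\hat t/(c_n^2t_n)\}^{1/2}E(f_z\xi Y^0)+o_p(1),
\]
uniformly in $z$. If $\kappa>0$, the ratio in braces tends to one. If $\kappa=0$, the ratio is $O_p(1)$ and the expectation is zero. By (\ref{A2}) and $a\rho=(1-t)\sqrt v$, the estimate $\hat A_2$ is uniformly consistent. Hence so is $\hat K$.

The $j$th conditional cumulant of $\tilde T_n$ is
\[
2^{j-1}(j-1)!\int\hat K(z_1,z_2)\hat K(z_2,z_3)\cdots\hat K(z_j,z_1)\,dF_n(z_1)\cdots dF_n(z_j).
\]
By Fact~1 it converges in probability to the same expression with $K$ and $F$. That is the $j$th cumulant of $\int V_\kappa^2dF$. This variable has a finite moment generating function near zero. The method of moments, applied along almost surely convergent subsequences, proves (i).

(ii) We first show that $\int K(z,z)\,dF>0$. Otherwise the function in braces in (\ref{final}) would vanish for $F$-almost every $z$. By the density argument in Fact~2, all the variables $\varepsilon I_z$ would then lie in the finite-dimensional span of $\varepsilon m$, $S^2-1$, $\xi^2-1$ and $\xi R$. This is impossible, because $E(\varepsilon^2|S,W)>0$ and $S$ is continuous.

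Let $\ell_j$ be the positive eigenvalues of $K$ on $L^2(F)$. With independent standard normal $Z_j$, we have in distribution
\[
\int(V_\kappa+\mu)^2dF=\mu_0^2+\sum_{j\ge1}(\sqrt{\ell_j}Z_j+\mu_j)^2,\qquad \sum_{j\ge0}\mu_j^2=\int\mu^2dF .
\]
The central sum has a continuous distribution function that is strictly increasing on $(0,\infty)$. So the critical value converges to its $(1-\alpha)$-quantile. By Theorem~\ref{dim}, $P(\hat q\ge2)\to0$. This gives the limit $\alpha$ when all $\mu_j$ vanish.

Each noncentral summand is stochastically at least as large as its central version. If $\mu_j\ne0$ for some $j\ge1$, the distribution function of that summand is strictly smaller at every positive argument, and the sum of the other central terms has positive mass near zero. If $\mu_0\ne0$, the whole law is shifted to the right. In either case the limiting power exceeds $\alpha$.

(iii) If $\operatorname{rank}M\ge2$, apply Theorem~\ref{dim}. Now suppose that the hypothesis of Theorem~\ref{global} holds. By A3 and compactness, the Gram matrices of $\M_t\dot g_\vartheta$ are uniformly nonsingular, so $\sup_z\|\hat b_z\|=O_p(1)$. Using the envelope $\Lambda$, the first term of $\hat K$ and $\hat A_1$ are $O_p(1)$, and $\hat A_2=O_p(n^{1/4})$, all uniformly. The matrix in Step~2 is a Gram matrix plus three matrices of rank at most one. Thus the conditional mean of $|\tilde T_n|$ is $O_p(n^{1/2})$. The critical value is therefore $o_p(n)$, and Theorem~\ref{global} applies.

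If $\operatorname{rank}M=q$, then either $q\ge2$, or $q=1$ and $E(Y|X,W)=E(Y|U,W)$. So one of the two cases occurs.
\end{proof}

The last proof hides the index behind an unknown covariance matrix; see Verzelen and Gassiat (2018) for the same obstacle in estimating signal strength. Its second step is a Gaussian form of the variance drop inequality of Artstein et al.\ (2004).

\begin{proof}[Proof of Theorem~\ref{lower}]
{\it Step 1: a mixture over designs.} Let $X^{(1)}\sim N(0,I_{p-1})$ be independent of $(U,\epsilon)$. For $b\in\mathbb R^{p-1}$, put
\[
X=(X^{(1)\top},\,U+b^\top X^{(1)})^\top .
\]
This is a nonsingular Gaussian vector, and $U$ is a linear function of it with unit variance. Give $b$ the prior $N(0,\sigma^2I_{p-1})$ under both $P_0$ and $P_1$. It suffices to choose $\sigma=\sigma_n$ so that the total variation distance between the two mixtures tends to zero.

Let $\mathbf u$ and $\mathbf X^{(1)}$ hold the sample values, and let $Q$ project onto the orthogonal complement of the column space of $\mathbf X^{(1)}$. Its rank is $r_n=\max(n-p+1,0)=o(n)$, and $EQ=(r_n/n)I_n$.

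Given $(\mathbf y,\mathbf u,\mathbf X^{(1)})$, the vectors $\mathbf u+\mathbf X^{(1)}b$ and $Q\mathbf u+\mathbf X^{(1)}b$ are normal with covariance $\sigma^2\mathbf X^{(1)}\mathbf X^{(1)\top}$. Their means differ by a vector in the range of this matrix. For fixed $n$, their total variation distance thus tends to zero as $\sigma\to\infty$. By dominated convergence we can choose $\sigma_n$ so that replacing the first vector by the second changes each mixture by at most $1/n$. After this replacement the data are a randomisation of
\[
\mathcal E=(\mathbf y,\mathbf X^{(1)},Q\mathbf u).
\]
It remains to compare the two laws of $\mathcal E$.

{\it Step 2: a contraction inequality.} Let $P_*$ be the model $Y=U+\epsilon$. Let $D(\mathbf u,\mathbf y)$ be square integrable with $E_*(D|\mathbf y)=0$. We claim that
\begin{equation}\label{contr}
E_*\{E_*(D|\mathcal E)\}^2\le(r_n/n)\,E_*D^2 .
\end{equation}
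Given $\mathbf y$, the vector $\mathbf g=\sqrt2(\mathbf u-\mathbf y/2)$ is standard normal and independent of $\mathbf X^{(1)}$. Expand $D$ in Hermite polynomials of $\mathbf g$. Let $D_j$, $j\ge1$, be the symmetric coefficient tensors, normalised by $E_*(D^2|\mathbf y)=\sum_j\|D_j\|^2$. Conditioning on $Q\mathbf g$ replaces $D_j$ by $Q^{\otimes j}D_j$. Now
\[
\|Q^{\otimes j}D_j\|^2\le\langle D_j,(Q\otimes I\otimes\cdots\otimes I)D_j\rangle ,
\]
and the right side has mean $(r_n/n)\|D_j\|^2$ over $Q$. Summing over $j$ and averaging over $\mathbf y$ proves (\ref{contr}).

{\it Step 3: the likelihood ratios.} The laws of $(U,Y)$ under $P_0$ and $P_1$ lie on paths through $P_*$ that are differentiable in quadratic mean (van der Vaart, 1998, Lemma~7.6). With $\epsilon=Y-U$, the scores are
\[
s_0=\epsilon h(\epsilon)-h'(\epsilon),\qquad s_1=\epsilon h(U).
\]
Under $P_*$ and given $Y$, the pair $(U,\epsilon)$ is exchangeable and $U\sim N(Y/2,1/2)$. Gaussian integration by parts gives
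\[
E_*(s_1-s_0|Y)=E_*\{(Y-2U)h(U)+h'(U)\,|\,Y\}=0 .
\]

Let $L_j$ be the likelihood ratio of $(\mathbf u,\mathbf y)$ under $P_j$ with respect to $P_*$, and let $\tilde L_j=\prod_i(1+n^{-1/2}s_{j,i})$. Both equal
\[
\exp\Big\{n^{-1/2}\sum_is_{j,i}-\tfrac12E_*s_j^2+o_p(1)\Big\}.
\]
For $L_j$ this is Theorem~7.2 of van der Vaart (1998), and for $\tilde L_j$ it follows by expanding the logarithm. The sequence $L_j$ is uniformly integrable, since it is nonnegative and both it and its limit have mean one. Also $E_*\tilde L_j^2\le\exp(E_*s_j^2)$. Hence $E_*|L_j-\tilde L_j|\to0$.

The difference $D=\tilde L_1-\tilde L_0$ is bounded in $L^2$. It satisfies $E_*(D|\mathbf y)=0$, because the conditional expectations factorise over $i$. By (\ref{contr}), the total variation distance between the two laws of $\mathcal E$ is
\[
\tfrac12E_*|E_*(L_1-L_0|\mathcal E)|\le o(1)+\tfrac12\{(r_n/n)E_*D^2\}^{1/2}\to0 .\qedhere
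\]
\end{proof}

\section*{References}
\begin{description}\small
\item Andrews, D. W. K. (1994). Empirical process methods in econometrics. {\it Handbook of Econometrics}, {\bf 4}, 2247--2294.
\item Artstein, S., Ball, K. M., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. {\it Journal of the American Mathematical Society}, {\bf 17}, 975--982.
\item Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional form. {\it Econometrica}, {\bf 58}, 1443--1458.
\item Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In {\it A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
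\item Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. {\it Numerische Mathematik}, {\bf 31}, 377--403.
\item Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.
\item Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it Journal of the Royal Statistical Society, Series B}, {\bf 78}, 1013--1035.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it The Annals of Statistics}, {\bf 21}, 1926--1947.
\item Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.
\item Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. {\it Journal of the Royal Statistical Society, Series B}, {\bf 82}, 773--795.
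\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association}, {\bf 86}, 316--327.
\item Li, Y. and Sur, P. (2025). Optimal and provable calibration in high-dimensional binary classification: angular calibration and Platt scaling. arXiv:2502.15131.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. {\it The Annals of Statistics}, {\bf 46}, 580--610.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it The Annals of Statistics}, {\bf 24}, 307--335.
\item Peterlin, J. (2026). Exact conditional calibration of residual processes in linear mixed models. arXiv:2611.40832.
\item Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
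\item Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. {\it Journal of the Royal Statistical Society, Series B}, {\bf 80}, 113--135.
\item Stute, W. (1997). Nonparametric model checks for regression. {\it The Annals of Statistics}, {\bf 25}, 613--641.
\item Stute, W. and Zhu, L. X. (2002). Model checks for generalized linear models. {\it Scandinavian Journal of Statistics}, {\bf 29}, 535--545.
\item Tan, F., Guo, X. and Zhu, L. X. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.
\item Tan, F., Tang, S. and Zhu, L. X. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\item Tan, F. and Zhu, L. X. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. {\it The Annals of Statistics}, {\bf 47}, 1960--1994.
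\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683--3710.
\item Xia, Q., Xu, W. L. and Zhu, L. X. (2015). Consistently determining the number of factors in multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it Journal of Econometrics}, {\bf 75}, 263--289.
\item Zhu, X., Guo, X. and Zhu, L. X. (2015). An adaptive-to-model test for partially parametric single-index models. arXiv:1510.07144.
\end{description}

\end{document}
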